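\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand\RE{\mathbb{R}}
\newcommand\rd{\mathrm{d}}
\newcommand\Id{\mathrm{Id}}

\DeclareMathOperator{\Co}{Co}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Delay limits for the polytopic design \\ of an observer-based SIR predictor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We ask how much delay the SIR predictor of Mondi\'e and Casta\~nos can compensate when it is
designed on their polytopic error model, with an output injection driven by the delayed innovation
alone. The answer is expressed in terms of $\theta=\beta_{\max}h\sqrt{\bar I}$, where $h$ is the
total delay and $\beta_{\max}$, $\bar I$ bound the transmission rate and the prevalence. A common
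quadratic Lyapunov-Krasovskii functional requires $\theta<1$ for constant gains, and $\theta<\pi$
for linear time-invariant retarded filters. The constant $\pi$ is optimal: for
$\theta\le\pi(1-\sqrt{\bar I}/2)$, a filter and a saturation give such a functional, together with
global exponential convergence. No causal injection, linear or not, stabilizes the polytopic model
if $\theta>3.261+\bar I/2$. Thus, as $\bar I\to0$, the delay limit of the polytopic design is
determined within 4\,\%.
\end{abstract}

\section{Introduction}

During an epidemic, decisions rest on old reports and take effect late. Control theory offers
predictors to bridge this gap, along with sufficient conditions for their convergence. When the
delay grows and the conditions fail, the designer would like to know what to blame: the gains, the
stability test, or the design method as a whole.

Delay compensation goes back to Smith~\cite{smith}. For globally Lipschitz systems, long delays can
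be handled by an observer followed by an approximate integration of the model~\cite{karafyllis}.
Integration of the model has also been used in the safety-critical control of
epidemics~\cite{molnar}. Observer-based predictors~\cite{najafi,zhou} are simpler, as they consist
of a copy of the plant corrected by a delayed innovation. When one copy is not enough, several are
connected in a chain.

Mondi\'e and Casta\~nos~\cite{source} built a single-copy predictor for the SIR model. With a
logarithmic change of variable and a change of time-scale, they embed the linearized error dynamics
in a polytope with three vertices. They tune two constant gains on the vertices, and prove local
stability under a linear matrix inequality (LMI) that comes from a quadratic Lyapunov-Krasovskii
functional. One may hope to go further with better gains, with one of the many finer
functionals~\cite{fridman}, or with a dynamic or nonlinear injection. We quantify what each of
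these steps can deliver.

Known limitations address different questions. Middleton and Miller~\cite{middleton} bound the range
of uncertain delays that a linear controller tolerates for a known unstable plant. Here the delay
is known, the plant varies in time, and no vertex has a pole in the open right half-plane. The
limits on SIR prediction in~\cite{melikechi} come from parameter identification. Xie and
Guo~\cite{xie} determine how much uncertainty arbitrary feedback laws can handle, for first-order
discrete-time systems with an unknown Lipschitz nonlinearity.

Our results involve the normalized delay $\theta=\beta_{\max}h\sqrt{\bar I}$, where $h$ is the sum of
the input and output delays, $\beta_{\max}$ is the largest transmission rate and $\bar I$ is the bound
on the prevalence that defines the polytope. With constant gains, no quadratic functional common to
the vertices exists for $\theta\ge1$. With linear time-invariant filters of retarded type, none
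exists for $\theta\ge\pi$. On the other hand, we construct a filter that admits one whenever
$\theta\le\pi(1-\sqrt{\bar I}/2)$. Combined with a saturation, it makes the nonlinear predictor
globally exponentially convergent along all epidemics with $I\le\bar I$. Finally, and regardless of
the method of proof, no causal injection stabilizes the polytopic model when
$\theta>\theta_\star+\bar I/2$, where
\begin{equation} \label{eq:thetastar}
 \theta_\star=\sqrt2+\frac32\arccos\frac13=3.2606\ldots<1.04\,\pi \;.
\end{equation}
For small $\bar I$, then, a filter more than triples the delay that quadratic functionals can
certify, while nonlinear or adaptive injections and non-quadratic functionals can add less than
4\,\%. We do not close the remaining gap between $\pi$ and $\theta_\star$.

The negative results concern a single copy of the plant whose injection, in the new time-scale,
sees only the delayed innovation. They do not apply to chains, to gains scheduled on the estimated
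state, or to predictors that integrate the model over the delay.

Several of our tools are classical. Lemma~\ref{lem:circle} is the necessity of the circle criterion
for a pair of systems with a rank-one difference (see~\cite{shorten} for the finite-dimensional
case). The reduction of a dead-time design to an operator norm over one delay interval comes from
$H^\infty$ theory~\cite{foias,zhoukh}, and our functional is an available storage in the sense of
Willems~\cite{willems}. As in~\cite{xie}, the bound for causal injections uses an adversary who
picks the worse of two alternatives. What brings it so close to $\pi$ is a schedule in which two
consecutive choices fit within one delay.

Section~\ref{sec:problem} describes the predictor and the classes of injections. The limits $1$ and
$\pi$ are proved in Section~\ref{sec:quadratic}, and the filter is constructed in
Section~\ref{sec:design}. Section~\ref{sec:causal} treats arbitrary causal injections. In
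Section~\ref{sec:true} we show that, for small $\bar I$, the last obstruction also appears along true
SIR trajectories, at a threshold that depends on the reproduction number under intervention. The
Mexico City case study of~\cite{source} serves as a running example.

\paragraph{Notation.}
We write $\Vert\cdot\Vert$ for the Euclidean norm, $e_1,e_2$ for the standard basis of $\RE^2$, and
$\Co$ for the convex hull. The history of a function $\xi$ at time $\tau$ is
$\xi_\tau:s\mapsto\xi(\tau+s)$, $s\in[-r,0]$, and $\Vert\xi_\tau\Vert_r$ is its supremum norm. The
space $W^{1,2}$ consists of the absolutely continuous functions on $[-r,0]$ with square-integrable
derivative. For a transfer function, $\Vert\cdot\Vert_\infty$ is the supremum of the Euclidean norm on
the imaginary axis, and $H^\infty$ is the space of bounded analytic functions on the right
half-plane.

\section{Problem statement} \label{sec:problem}

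\subsection{Predictor and polytopic model}

Consider the SIR model
\begin{equation} \label{eq:sir}
 \frac{\rd}{\rd t}S=-\beta(t)SI \;, \qquad \frac{\rd}{\rd t}I=(\beta(t)S-\gamma)I \;,
\end{equation}
with $\gamma>0$. Fix $0<\beta_{\min}<\beta_{\max}$ and $0<\bar I\le1$. We call a solution an
\emph{admissible epidemic} if $\beta$ is measurable with values in $[\beta_{\min},\beta_{\max}]$,
$S>0$, $0<I\le\bar I$ and $S+I\le1$.

The rate $\beta(t)$ is decided at time $t-h_1$. The report $m(t)I(t)$ arrives at time $t+h_2$, where
$m(t)\in[1-\delta,1]$, $0\le\delta<1$, accounts for under-reporting. We denote by
$\hat S(t),\hat I(t)$ the predictions \emph{for} time $t$. They are issued at time $t-h_1$, so they
may use $\beta$ up to time $t$ and $mI$ up to time $t-h$, with $h=h_1+h_2$. Set
\begin{displaymath}
 \mu=\sqrt{\bar I} \;, \qquad \theta=\mu\beta_{\max}h \;, \qquad \bar d=\ln\frac1{1-\delta} \;.
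\end{displaymath}

The predictor is a copy of~\eqref{eq:sir} with an injection $u=(u_1,u_2)^\top$,
\begin{equation} \label{eq:predictor}
\begin{aligned}
 \frac{\rd}{\rd t}\ln\hat I&=\beta(t)\bigl(\hat S-\mu u_1\bigr)-\gamma \\
 \frac{\rd}{\rd t}\hat S&=-\beta(t)\bigl(\sat(\hat S)\min\{\hat I,\bar I\}+\mu^2u_2\bigr) \;,
\end{aligned}
\end{equation}
where $\sat$ is the projection onto $[0,1]$. The saturations, absent from~\cite{source}, are inactive
while the estimate lies in $[0,1]\times(0,\bar I]$. Up to the factor $\mu$, we use the error
variables and the time-scale of~\cite{source},
\begin{displaymath}
 x_1=\ln\frac{I}{\hat I} \;, \qquad x_2=\frac{S-\hat S}{\mu} \;, \qquad
 \tau=\mu\int_0^t\beta(s)\rd s \;.
\end{displaymath}
From now on, signals are functions of $\tau$ and a dot stands for $\rd/\rd\tau$. We obtain
\begin{equation} \label{eq:error}
 \dot x_1=x_2+u_1 \;, \qquad \dot x_2=-w+u_2 \;,
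\end{equation}
where
\begin{displaymath}
 \mu^2w=\sat(\hat S)\bigl(I-\min\{\hat I,\bar I\}\bigr)+I\bigl(S-\sat(\hat S)\bigr) \;.
\end{displaymath}
The maps $s\mapsto\min\{e^s,\bar I\}$ and $\sat$ are nondecreasing, with Lipschitz constants $\bar I$
and $1$. Hence, along every admissible epidemic and for errors of any size,
\begin{equation} \label{eq:sector}
 w=q(\tau)x_1+p(\tau)x_2 \;, \qquad 0\le q\le1 \;, \quad 0\le p\le\mu \;.
\end{equation}
Linearizing the unsaturated predictor at $x=0$ gives $q=SI/\bar I$ and $p=I/\mu$. Letting $(S,I)$ vary
freely in $[0,1]\times[0,\bar I]$ leads to the \emph{polytopic model} of~\cite{source},
\begin{equation} \label{eq:polytope}
 \dot x=C(\tau)x+u \;, \qquad C(\tau)\in\Co\{C_1,C_2,C_3\} \;,
\end{equation}
whose vertices in our units are
\begin{displaymath}
 C_1=\begin{pmatrix}0&1\\0&0\end{pmatrix} \;, \quad
 C_2=\begin{pmatrix}0&1\\0&-\mu\end{pmatrix} \;, \quad
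 C_3=\begin{pmatrix}0&1\\-1&-\mu\end{pmatrix} \;.
\end{displaymath}

In the new time-scale, the delay is $\mu\int_{t-h}^t\beta(s)\rd s\le\theta$. The innovation
\begin{equation} \label{eq:innovation}
 \ell(\tau)=\ln\frac{mI}{\hat I}(\tau-\theta)=x_1(\tau-\theta)+d(\tau) \;, \qquad |d|\le\bar d \;,
\end{equation}
is therefore always available, and a design for the constant delay $\theta$ can be implemented for
every $\beta$. Conversely, the delay equals $\theta$ when $\beta\equiv\beta_{\max}$, so a polytopic
design for the varying delay, as in~\cite{source}, has to cover~\eqref{eq:polytope}-\eqref{eq:innovation}.

\subsection{Classes of injections}

A \emph{constant gain} is an injection $u=-(a,b)^\top\ell$. The gains of~\cite{source} are
$\alpha_1=\mu a$ and $\alpha_2=\mu^2b$.

A \emph{linear injection} is a time-invariant retarded filter
\begin{displaymath}
 \dot z(\tau)=\mathcal F(z_\tau,\ell_\tau) \;, \qquad u(\tau)=\mathcal G(z_\tau,\ell_\tau) \;,
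\end{displaymath}
where $z$ has any finite dimension and $\mathcal F,\mathcal G$ are bounded linear maps on continuous
histories of a fixed finite length. Constant gains, multiple delays and distributed delays are all
included. We write $\xi=(x,z)$ and take $r$ large enough to cover every delay in the loop.

A \emph{quadratic certificate} for a linear injection is a continuous quadratic form $V\ge0$ on
$W^{1,2}$ such that
\begin{equation} \label{eq:certificate}
 V(\xi_\tau)-V(\xi_0)\le-\int_0^\tau\Vert\xi(s)\Vert^2\rd s \;, \qquad \tau\ge0 \;,
\end{equation}
for all solutions of the closed loop with $\xi_0\in W^{1,2}$, $d=0$ and $C(\tau)\equiv C_i$,
$i=1,2,3$. No particular form is imposed on $V$. Any solution of the LMI
in~\cite[Theorem~1]{source} gives a certificate, after multiplication by a constant.

A \emph{causal injection} is any rule that produces a locally integrable $u$ from a continuous
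$\ell$, in such a way that $u$ on $[0,\tau]$ is determined by $\ell$ on $[0,\tau]$. It may be
nonlinear, discontinuous, time-varying and of unlimited memory. Its internal initial state is
regarded as part of the rule. The closed loop is solved by the method of steps.

In the case study, $\beta_{\max}=1.7/7$ per day, $\bar I=0.03$ and $h=10$ days. One unit of $\theta$
corresponds to about $23.8$ days.

\section{Limits of quadratic functionals} \label{sec:quadratic}

Connect a linear injection to~\eqref{eq:error}, set $d=0$, and regard $w$ as an external input. Let
$Z(s)$ be the transfer function from $w$ to $w-x_1-\mu x_2$. The vertex $C_1$ is obtained by setting
the input to zero, and the vertex $C_3$ by setting the output to zero.

\begin{lemma} \label{lem:circle}
 If a linear injection has a quadratic certificate, then the closed loop at $C_1$ is exponentially
 stable and $\re Z(j\omega)>0$ for all $\omega\in\RE$.
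\end{lemma}

\begin{proof}
 By~\eqref{eq:certificate}, all solutions at $C_1$ are square integrable. There are thus no
 characteristic roots in the closed right half-plane which, for a retarded system, means
 exponential stability. It follows that $Z(j\omega)$ is continuous. It tends to $1$ as
 $|\omega|\to\infty$, so it suffices to exclude $\re Z(j\omega)=0$.

 Suppose that this equality holds for some $\omega$. Let $\xi^\circ e^{j\omega\tau}$ be the harmonic
 response to $w=e^{j\omega\tau}$, with real and imaginary parts $\xi'$ and $\xi''$. Note that
 $\xi^\circ\ne0$. The function $\xi'$ solves the closed loop at $C_3$ up to a forcing of magnitude
 $|\re(Z(j\omega)e^{j\omega\tau})|=\mathcal O(\tau)$, and $\xi''$ solves the one at $C_1$ up to a
 forcing of magnitude $|\sin\omega\tau|=\mathcal O(\tau)$. Each of them differs from the unforced
 solution with the same initial function by $\mathcal O(\tau^2)$, and the derivatives differ by
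 $\mathcal O(\tau)$. The histories therefore differ by $\mathcal O(\tau^{3/2})$ in $W^{1,2}$,
 and~\eqref{eq:certificate} gives
 \begin{displaymath}
  V(\xi'_\tau)+V(\xi''_\tau)\le V(\xi'_0)+V(\xi''_0)-\tau\Vert\xi^\circ\Vert^2+o(\tau)
 \end{displaymath}
 as $\tau\downarrow0$. But the pair $(\xi'_\tau,\xi''_\tau)$ is obtained from $(\xi'_0,\xi''_0)$ by a
 rotation of angle $\omega\tau$. Since $V$ is quadratic, the left-hand side is constant, a
 contradiction.
\end{proof}

\subsection{Constant gains}

For a constant gain, $Z=p_3/p_1$ is the quotient of the characteristic quasipolynomials at $C_3$ and
$C_1$,
\begin{align*}
 p_1(s)&=s^2+(as+b)e^{-\theta s} \\
 p_3(s)&=s^2+\mu s+1+(as+\mu a+b)e^{-\theta s} \;.
\end{align*}
The stability region of $p_1$ is classical~\cite[Ch.~13]{bellman}: all its roots have negative real
part if and only if there is an $\omega_0$ with
\begin{equation} \label{eq:region}
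 0<\omega_0\theta<\frac\pi2 \;, \qquad a=\omega_0\sin\omega_0\theta \;, \qquad
 0<b<\omega_0^2\cos\omega_0\theta \;.
\end{equation}

\begin{theorem} \label{thm:constant}
 If a constant gain has a quadratic certificate, then $\theta<1$.
\end{theorem}

\begin{proof}
 Write $\phi=\omega\theta$, $P_i=e^{j\phi}p_i(j\omega)$ and $J=\sin\phi+\mu\omega\cos\phi$. Then
 \begin{align*}
  P_1&=b-\omega^2\cos\phi+j\omega(a-\omega\sin\phi) \\
  P_3-P_1&=\cos\phi+\mu(a-\omega\sin\phi)+jJ \;.
 \end{align*}
 By Lemma~\ref{lem:circle}, the conditions~\eqref{eq:region} hold and
 \begin{equation} \label{eq:acute}
  \re P_1\re P_3+\im P_1\im P_3>0 \quad \text{for all } \omega \;.
 \end{equation}

 At $\omega_0$ we have $\re P_1<0$ and $\im(P_1+P_3)=J>0$. Since $\re P_1=b>0$ at $\phi=\pi/2$, the
 function $\re P_1$ has a first zero $\omega_1$ in $(\omega_0,\pi/(2\theta))$. There we have
 $\im P_1<0$, hence $\im P_3<0$ by~\eqref{eq:acute}. Consequently, $\im(P_1+P_3)$ vanishes at some
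 $\omega\in(\omega_0,\omega_1)$, which we now fix.

 At this frequency, $\im P_3=-\im P_1=J/2$ and $\re P_1<0$. Inequality~\eqref{eq:acute} reads
 $\re P_1\re P_3>J^2/4$, so $\re P_3<0$ as well. Using $b>0$ and $a-\omega\sin\phi=-J/(2\omega)$, we get
 \begin{displaymath}
  \frac{J^2}4<\omega^2\cos\phi\left((\omega^2-1)\cos\phi+\frac{\mu J}{2\omega}\right) \;.
 \end{displaymath}
 As $J^2-2\mu\omega J\cos\phi=\sin^2\phi-\mu^2\omega^2\cos^2\phi$, this is equivalent to
 \begin{displaymath}
  1<(4\omega^2-4+\mu^2)\,\omega^2\cot^2\phi \;.
 \end{displaymath}
 Suppose that $\theta\ge1$, so that $\omega\le\phi$. With $\mu\le1$ and
 $0<\phi\cot\phi\le1-\phi^2/3$, we arrive at $1<(4\phi^2-3)(1-\phi^2/3)^2$. This is impossible: for
 $0\le\phi^2\le3$, the maximum of the right-hand side is $3/4$, attained at $\phi^2=3/2$.
\end{proof}

In the case study, no tuning and no quadratic functional reach $h=23.8$ days. Lemma~\ref{lem:circle}
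also corrects the numerical example in the October 2020 version of~\cite{source}, where the gain
$\alpha=(0.115,0.005)$ is reported to satisfy the LMI for $\beta_{\max}h=5$. In the time-scale of that
paper, the two quasipolynomials take at $s=0.2j$ the approximate values $-0.0179+0.0082j$ and
$0.0139+0.0113j$. Their quotient has negative real part, so this gain has no quadratic certificate at
that delay. The simulations in~\cite{source} use a smaller delay and are not contradicted.

\subsection{Linear injections}

\begin{theorem} \label{thm:pi}
 If a linear injection has a quadratic certificate, then $\theta<\pi$.
\end{theorem}

\begin{proof}
 Start from the zero initial function, and apply $w=\cos\tau$ on $[0,\pi]$ and $w=0$ afterwards.
 Lemma~\ref{lem:circle} and Parseval's identity give
 \begin{displaymath}
  \int_0^\pi w\,(w-x_1-\mu x_2)\rd\tau>0 \;.
 \end{displaymath}
 If $\theta\ge\pi$, the injection remains at rest on $[0,\pi]$. Then $x_2=-\sin\tau$ and
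 $x_1=\cos\tau-1$, and the integral equals $\int_0^\pi\cos\tau\,(1+\mu\sin\tau)\rd\tau=0$.
\end{proof}

\section{A predictor with dynamic injection} \label{sec:design}

We now show that the constant $\pi$ cannot be lowered. Throughout this section,
\begin{equation} \label{eq:range}
 0<\theta\le\pi\left(1-\frac\mu2\right) \;.
\end{equation}
Center the uncertainty~\eqref{eq:sector} by setting $v=w-(x_1+\mu x_2)/2$. System~\eqref{eq:error}
becomes
\begin{equation} \label{eq:centered}
 \dot x=Ax-e_2v+u \;, \qquad A=\begin{pmatrix}0&1\\-1/2&-\mu/2\end{pmatrix} \;,
\end{equation}
and $A$ is Hurwitz. Define
\begin{displaymath}
 k=\frac{\pi}{2\theta} \;, \qquad
 N=\frac12\begin{pmatrix}\sqrt{1+\mu k}&0\\0&\sqrt{\mu^2+\mu/k}\end{pmatrix} \;.
\end{displaymath}
Since $2|x_1x_2|\le kx_1^2+x_2^2/k$, condition~\eqref{eq:sector} implies
\begin{equation} \label{eq:smallgain}
 |v|\le\tfrac12\bigl(|x_1|+\mu|x_2|\bigr)\le\Vert Nx\Vert \;.
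\end{equation}

\subsection{The first delay interval}

No injection can alter the response during the first $\theta$ units of time. We begin by checking
that this part of the response satisfies a small-gain condition.

\begin{lemma} \label{lem:horizon}
 Assume~\eqref{eq:range}. The operator $v\mapsto Nx$ defined by~\eqref{eq:centered} with $u=0$ and
 $x(0)=0$ has norm less than one on $L^2(0,\theta)$.
\end{lemma}

\begin{proof}
 Write $\Vert\cdot\Vert_2$ for the norm of $L^2(0,\theta)$. With $w=v+(x_1+\mu x_2)/2$, we have
 $\dot x_1=x_2$, $\dot x_2=-w$ and
 \begin{equation} \label{eq:supply}
  \Vert Nx\Vert^2-v^2=-w^2+wx_1+\mu wx_2+\frac{\mu}{4k}(kx_1-x_2)^2 \;.
 \end{equation}
 Let $c=x_2(\theta)/2$ and $f=x_2-c$. Because $f(\theta)=-f(0)$ and $x_1(0)=0$, Wirtinger's
 inequalities give
 \begin{displaymath}
  \Vert f\Vert_2\le\frac\theta\pi\Vert w\Vert_2 \;, \qquad k\Vert x_1\Vert_2\le\Vert x_2\Vert_2 \;.
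 \end{displaymath}
 Integration by parts yields
 \begin{displaymath}
  \int_0^\theta wx_1\rd\tau=\int_0^\theta(x_2^2-2cx_2)\rd\tau=\Vert f\Vert_2^2-\theta c^2 \;, \qquad
  \int_0^\theta wx_2\rd\tau=-2c^2 \;.
 \end{displaymath}
 For the last term in~\eqref{eq:supply}, note that
 \begin{displaymath}
  \Vert kx_1-x_2\Vert_2^2=k^2\Vert x_1\Vert_2^2+\Vert x_2\Vert_2^2-kx_1(\theta)^2
  \le2\Vert x_2\Vert_2^2 \;.
 \end{displaymath}
 Put $\sigma=\mu\theta/\pi\in(0,1/2]$. From $(f+c)^2\le f^2/(1-\sigma)+c^2/\sigma$ we obtain
 \begin{displaymath}
  \frac{\mu}{4k}\Vert kx_1-x_2\Vert_2^2\le\sigma\Vert x_2\Vert_2^2
  \le\frac{\sigma}{1-\sigma}\Vert f\Vert_2^2+\theta c^2 \;.
 \end{displaymath}
 Adding the contributions,
 \begin{displaymath}
  \Vert Nx\Vert_2^2-\Vert v\Vert_2^2\le-\Vert w\Vert_2^2+\frac{\Vert f\Vert_2^2}{1-\sigma}
  \le-\frac{1-\sigma-\theta^2/\pi^2}{1-\sigma}\Vert w\Vert_2^2 \;.
 \end{displaymath}
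 By~\eqref{eq:range}, $\sigma+\theta^2/\pi^2=(\theta/\pi+\mu/2)^2-\mu^2/4<1$. The claim follows, since
 $\Vert v\Vert_2$ is bounded by a constant multiple of $\Vert w\Vert_2$.
\end{proof}

\subsection{Construction of the filter}

The transfer function from $v$ to $x$ in~\eqref{eq:centered} is
\begin{displaymath}
 G(s)=-\frac1{\chi(s)}\begin{pmatrix}1\\s\end{pmatrix} \;, \qquad
 \chi(s)=s^2+\frac\mu2s+\frac12 \;.
\end{displaymath}
We use Nehari's theorem in its vector form~\cite[Ch.~2]{peller}: if $\Psi$ is a bounded measurable
$\mathbb C^2$-valued function on the imaginary axis, its distance to $H^\infty$ equals the norm of its
Hankel operator. This operator takes an input in $L^2(0,\infty)$, applies the Fourier multiplier
$\Psi$, and restricts the result to negative times.

\begin{lemma} \label{lem:nehari}
 Assume~\eqref{eq:range}. There is a real rational stable $2\times1$ transfer function $Y$, with
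 $Y(s)=\mathcal O(|s|^{-3})$ at infinity, such that $\Vert N(G-e^{-\theta s}Y)\Vert_\infty<1$.
\end{lemma}

\begin{proof}
 Let $\Psi=e^{\theta s}NG$. Up to a shift of the output, its Hankel operator is the operator of
 Lemma~\ref{lem:horizon}. Hence $\Vert\Psi-Y_0\Vert_\infty<1$ for some $Y_0\in H^\infty$.

 The function $\Psi$ is continuous on the axis and vanishes at infinity, so it is continuous on the
 unit circle in the variable $(s-1)/(s+1)$. Fej\'er means do not increase the supremum norm, and
 those of $\Psi$ converge uniformly to $\Psi$. A Fej\'er mean $Y_1$ of $Y_0$ of high enough order thus
 satisfies $\Vert\Psi-Y_1\Vert_\infty<1$. It is a polynomial in $(s-1)/(s+1)$. Since
 $\Psi(-j\omega)=\overline{\Psi(j\omega)}$, we may replace its coefficients by their real parts.

 Finally, let $R(s)=(1+\epsilon s)^{-3}$ with $\epsilon>0$. We have
 \begin{displaymath}
  \Vert\Psi-RY_1\Vert_\infty\le\Vert\Psi-Y_1\Vert_\infty+\Vert(1-R)\Psi\Vert_\infty \;,
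 \end{displaymath}
 and the last term tends to zero with $\epsilon$. Take $Y=N^{-1}RY_1$ with $\epsilon$ small.
\end{proof}

The function $-\chi Y$ is stable and strictly proper. Choose a realization
$-\chi(s)Y(s)=H(s\Id-F)^{-1}g$ with $F$ Hurwitz, and define the linear injection
\begin{equation} \label{eq:filter}
\begin{aligned}
 \dot z(\tau)&=Fz(\tau)+g\bigl(\ell(\tau)+e_1^\top Hz(\tau-\theta)\bigr) \\
 u(\tau)&=AHz(\tau)-H\dot z(\tau) \;.
\end{aligned}
\end{equation}
In the second line, $\dot z$ abbreviates the right-hand side of the first. Like the original
predictor, \eqref{eq:filter} involves one pointwise delay and no distributed terms.

\subsection{Stability}

\begin{theorem} \label{thm:design}
 Assume~\eqref{eq:range}. The injection~\eqref{eq:filter} has a quadratic certificate. Moreover, there
 are $K,\lambda>0$, depending only on $\theta$ and $\mu$, such that the nonlinear
 predictor~\eqref{eq:predictor}, \eqref{eq:filter} satisfies
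 \begin{equation} \label{eq:iss}
  \Vert\xi(\tau)\Vert\le K\left(e^{-\lambda\tau}\Vert\xi_0\Vert_\theta+\bar d\right) \;, \qquad \tau\ge0 \;,
 \end{equation}
 for every admissible epidemic, every $\delta<1$ and every continuous initial function. The same
 estimate holds for the polytopic model. It remains valid, with the same filter and constants, if
 $\mu$ is decreased while $\theta$ is kept fixed.
\end{theorem}

\begin{proof}
 In the variables $\zeta=x+Hz$ and $z$, the loop~\eqref{eq:centered}, \eqref{eq:filter} is the cascade
 \begin{equation} \label{eq:cascade}
  \dot\zeta=A\zeta-e_2v \;, \qquad \dot z=Fz+g\bigl(\zeta_1(\tau-\theta)+d\bigr) \;.
 \end{equation}
 Its transfer function from $v$ to $x=\zeta-Hz$ is $G-e^{-\theta s}Y$. By Lemma~\ref{lem:nehari} and
 continuity, there are $\lambda>0$ and $\kappa<1$ such that $A+2\lambda\Id$ and $F+2\lambda\Id$ are
 Hurwitz, and $\Vert N(G(s)-e^{-\theta s}Y(s))\Vert\le\kappa$ on the line $\re s=-\lambda$.

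 Split $\xi=\xi^{\mathrm a}+\xi^{\mathrm b}$, where $\xi^{\mathrm a}$ is the response
 of~\eqref{eq:cascade} to the initial function and to $d$, and $\xi^{\mathrm b}$ is the response to
 $v$. With constants $K_i$ that depend only on the design,
 \begin{displaymath}
  \Vert\xi^{\mathrm a}(\tau)\Vert\le K_1\left(e^{-2\lambda\tau}\Vert\xi_0\Vert_\theta+\bar d\right) \;.
 \end{displaymath}
 Let $[f]_\tau^2=\int_0^\tau e^{2\lambda s}\Vert f(s)\Vert^2\rd s$. From~\eqref{eq:smallgain}, causality
 and Parseval's identity,
 \begin{displaymath}
  [v]_\tau\le[Nx]_\tau\le\kappa[v]_\tau+K_2\left(\Vert\xi_0\Vert_\theta+e^{\lambda\tau}\bar d\right) \;.
 \end{displaymath}
 The impulse response from $v$ to $\xi$ is $\mathcal O(e^{-2\lambda\tau})$, so the Cauchy-Schwarz
 inequality gives $\Vert\xi^{\mathrm b}(\tau)\Vert\le K_3e^{-\lambda\tau}[v]_\tau$. These three bounds
 prove~\eqref{eq:iss}. We have used only~\eqref{eq:error}, \eqref{eq:sector} and~\eqref{eq:innovation}.
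 They also hold for the polytopic model, and the set of pairs $(q,p)$ in~\eqref{eq:sector} shrinks
 when $\mu$ decreases.

 To construct the certificate, set $d=0$. For an initial function $\varphi$ and a free input
 $v\in L^2(0,\infty)$ in~\eqref{eq:cascade}, let
 \begin{displaymath}
  \mathcal J(\varphi,v)=\int_0^\infty\left(\Vert\xi\Vert^2+K_4\bigl(\Vert Nx\Vert^2-v^2\bigr)\right)\rd\tau \;.
 \end{displaymath}
 This is a continuous quadratic form. By Lemma~\ref{lem:nehari}, we can take $K_4$ so large that
 $\mathcal J(0,v)\le-\int_0^\infty v^2\rd\tau$. Then $V(\varphi)=\max_v\mathcal J(\varphi,v)$ is attained
 at a bounded linear function of $\varphi$, so $V$ is a continuous quadratic form. Also,
 $V(\varphi)\ge\mathcal J(\varphi,0)\ge0$. Follow any input on $[0,\tau]$ by the maximizer for
 $\xi_\tau$ to obtain
 \begin{displaymath}
  V(\xi_0)\ge\int_0^\tau\left(\Vert\xi\Vert^2+K_4\bigl(\Vert Nx\Vert^2-v^2\bigr)\right)\rd s+V(\xi_\tau) \;.
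 \end{displaymath}
 Inequality~\eqref{eq:smallgain} holds at each vertex, and~\eqref{eq:certificate} follows.
\end{proof}

Since $\tau\ge\mu\beta_{\min}t$, the convergence is exponential in the original time as well. The
estimate is uniform in $\beta$, so it applies under any feedback law that produces an admissible
epidemic.

By Theorems~\ref{thm:pi} and~\ref{thm:design}, the supremum $h_{\mathrm q}$ of the delays for which
some linear injection has a quadratic certificate is known up to an additive constant:
\begin{displaymath}
 \frac{\pi}{\sqrt{\bar I}}-\frac\pi2\le\beta_{\max}h_{\mathrm q}\le\frac{\pi}{\sqrt{\bar I}} \;, \qquad
 0<\bar I\le1 \;.
\end{displaymath}
In the case study, $h_{\mathrm q}$ lies between $68.2$ and $74.7$ days.

\section{Limits of causal injections} \label{sec:causal}

Theorem~\ref{thm:pi} restricts both the injection and the stability proof. We now remove the two
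restrictions. In this section we also allow $\mu=0$. For $\theta>\theta_\star$, set
\begin{displaymath}
 T=\arccos\frac13 \;, \quad L=\theta-2T>0 \;, \quad D=e^{TC_1}-e^{TC_3} \;, \quad M=De^{LC_1} \;.
\end{displaymath}

\begin{lemma} \label{lem:perron}
 Let $0\le\mu\le1$ and $\theta>\theta_\star+\mu^2/2$. Then $D$ has positive entries, and there are a
 positive row vector $\Gamma$ and a number $\Lambda>1$ such that $\Gamma M=2\Lambda\Gamma$.
\end{lemma}

\begin{proof}
 Let $\nu=\sqrt{1-\mu^2/4}$ and $\psi(\tau)=e^{-\mu\tau/2}\sin(\nu\tau)/\nu$, so that
 $\ddot\psi+\mu\dot\psi+\psi=0$ and
 \begin{displaymath}
  e^{\tau C_1}=\begin{pmatrix}1&\tau\\0&1\end{pmatrix} \;, \qquad
  e^{\tau C_3}=\begin{pmatrix}\dot\psi+\mu\psi&\psi\\-\psi&\dot\psi\end{pmatrix} \;.
 \end{displaymath}
 On $(0,T]$ we have $\psi>0$ and $1-\dot\psi-\mu\psi=\int_0^\tau\psi\,\rd s>0$. Hence $1-\dot\psi>0$ and
 $\tau-\psi>0$. Thus $D$, and therefore $M$, have positive entries.

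 Since $\det e^{LC_1}=1$ and $2e^{-LC_1}-e^{TC_1}=e^{-(2L+T)C_1}$,
 \begin{align*}
  \det(2\Id-M)&=\det\left(e^{-(2L+T)C_1}+e^{TC_3}\right) \\
   &=1+\tr e^{TC_3}+\det e^{TC_3}-(2L+T)\psi(T) \\
   &=e^{-\mu T/2}\left(2\cosh\frac{\mu T}2+2\cos\nu T-(2\theta-3T)\frac{\sin\nu T}{\nu}\right) \;.
 \end{align*}
 Using $T<1.24$, we have the bounds
 \begin{gather*}
  \cosh\frac{\mu T}2\le1+\mu^2\left(\cosh\frac T2-1\right)\le1+\frac{\mu^2}5 \;, \\
  \cos\nu T\le\cos T+\frac{\mu^2T^2}8\le\frac13+\frac{\mu^2}5 \;, \qquad
  \frac{\sin\nu T}\nu\ge\sin T=\frac{2\sqrt2}3 \;.
 \end{gather*}
 By~\eqref{eq:thetastar}, $2\theta-3T>2\sqrt2+\mu^2$. The last parenthesis in the determinant is then
 strictly smaller than
 \begin{displaymath}
  \frac83+\frac45\mu^2-(2\sqrt2+\mu^2)\frac{2\sqrt2}3\le0 \;.
 \end{displaymath}
 So $M$ has a real eigenvalue larger than $2$, and Perron's theorem completes the proof.
\end{proof}

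\begin{theorem} \label{thm:causal}
 Let $0\le\mu\le1$ and $\theta>\theta_\star+\mu^2/2$, and put $\tau_n=n(\theta-T)$. There are $c>0$ and
 $\Lambda>1$ with the following property. For every causal injection and every $\rho>0$, there are a
 sign and a piecewise constant $C(\tau)\in\{C_1,C_3\}$ for which the solution of the polytopic model
 with $d=0$, $x_1=0$ on $[-\theta,0]$ and $x(0)=\pm\rho e_2$ satisfies
 \begin{displaymath}
  \max_{\tau_n\le\tau\le\tau_n+T}\Vert x(\tau)\Vert\ge c\,\Lambda^n\rho \;, \qquad n=0,1,2,\ldots
 \end{displaymath}
\end{theorem}

\begin{proof}
 Consider the blocks $B_n=[\tau_n,\tau_n+T]$, which are separated by gaps of length $L$. We take
 $C=C_1$ in the gaps, and $C=C_{i_n}$ on $B_n$, with $i_n\in\{1,3\}$ to be chosen.

 Suppose that the sign and $i_0,\dots,i_{n-1}$ are fixed. They determine $x$ on $[0,\tau_n]$, and
 hence $u$ on $[0,\tau_n+\theta]$. Since $\tau_n+\theta=\tau_{n+1}+T$, \emph{up to the end of $B_{n+1}$,
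 the injection depends on neither $i_n$ nor $i_{n+1}$}.

 Let $\Delta_n$ be the value of $x(\tau_n+T)$ for $i_n=1$ minus its value for $i_n=3$. By variation of
 constants,
 \begin{equation} \label{eq:Delta}
  \Delta_n=Dx(\tau_n)+\int_{B_n}\left(e^{(\tau_n+T-s)C_1}-e^{(\tau_n+T-s)C_3}\right)u(s)\rd s \;.
 \end{equation}
 For $n=0$ the integral does not depend on the sign, so one of the two signs gives
 $|\Gamma\Delta_0|\ge\rho\,\Gamma De_2>0$.

 The next difference, $\Delta_{n+1}$, depends on $i_n$. In formula~\eqref{eq:Delta} for
 $\Delta_{n+1}$, the integral is the same for both values of $i_n$, whereas the two values of
 $x(\tau_{n+1})$ differ by $e^{LC_1}\Delta_n$. The injection therefore cancels from the second
 difference:
 \begin{equation} \label{eq:second}
  \Delta_{n+1}\big|_{i_n=1}-\Delta_{n+1}\big|_{i_n=3}=M\Delta_n \;.
 \end{equation}
 By Lemma~\ref{lem:perron} and the triangle inequality, one of the two values of $i_n$ gives
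 $|\Gamma\Delta_{n+1}|\ge\Lambda|\Gamma\Delta_n|$. We choose it. This defines the whole sequence, and
 $|\Gamma\Delta_n|\ge\Lambda^n\rho\,\Gamma De_2$.

 It remains to see that the selected solution $x$ is itself large. On $B_n$, let $x'$ be the
 continuation with the index $i'$ that was not chosen. The difference $x-x'$ vanishes at $\tau_n$ and
 obeys
 \begin{displaymath}
  \frac{\rd}{\rd\tau}(x-x')=C_{i'}(x-x')+(C_{i_n}-C_{i'})x \;.
 \end{displaymath}
 Hence $\Vert\Delta_n\Vert$ is at most a fixed multiple of $\max_{B_n}\Vert x\Vert$.
\end{proof}

The proof is unchanged if the injection is also told the full error and the matrix $C$ up to time
$\tau-\theta$. Table~\ref{tab:limits} collects the four bounds.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\hline
Conclusion for the polytopic model & Range of $\theta$ & Case study \\
\hline
No constant gain has a certificate    & $\theta\ge1$                     & $h\ge23.8$ days \\
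The filter~\eqref{eq:filter} has a certificate & $\theta\le\pi(1-\sqrt{\bar I}/2)$ & $h\le68.2$ days \\
No linear injection has a certificate & $\theta\ge\pi$                   & $h\ge74.7$ days \\
No causal injection is stabilizing    & $\theta>\theta_\star+\bar I/2$   & $h\ge77.9$ days \\
\hline
\end{tabular}
\caption{Delay limits, and their values for $\beta_{\max}=1.7/7$ per day and $\bar I=0.03$.}
\label{tab:limits}
\end{table}

\section{On the conservatism of the polytopic model} \label{sec:true}

The switching used in Theorem~\ref{thm:causal} cannot go on forever in a true epidemic, because each
visit to $C_3$ consumes susceptibles. When $\bar I$ is small, however, it can be imitated many times.
This is enough to rule out an estimate like~\eqref{eq:iss} with a constant independent of $\bar I$.
Assume that $\beta_{\max}>\gamma$ and, as in~\cite{source}, let
\begin{displaymath}
 R_0=\frac{\beta_{\max}}\gamma \;, \qquad R_c=\frac{\beta_{\min}}\gamma \;, \qquad
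 S^\star=\min\left\{\frac1{R_c},1\right\} \;.
\end{displaymath}

\begin{theorem} \label{thm:true}
 Let $R_0>1$, and fix $\theta>\theta_\star/\sqrt{S^\star}$ and $K>0$. There are $\mu_0,\rho_0>0$ with the
 following property. For all $0<\mu\le\mu_0$, $0<\rho\le\rho_0$ and every causal injection, there are a
 sign and an admissible epidemic for which the error of~\eqref{eq:predictor}, with $d=0$, $x_1=0$ on
 $[-\theta,0]$ and $x(0)=\pm\rho e_2$, satisfies $\sup_{\tau\ge0}\Vert x(\tau)\Vert>K\rho$.
\end{theorem}

\begin{proof}
 Choose $S_0\in(1/R_0,S^\star)$ and $\iota\in(0,1)$ such that $q_0=\iota S_0$ satisfies
 $\theta\sqrt{q_0}>\theta_\star$. Consider the system
 \begin{equation} \label{eq:perturbed}
  \dot x_1=x_2+u_1 \;, \qquad \dot x_2=-\tilde q(\tau)x_1+u_2+f \;, \qquad \tilde q(\tau)\in\{0,q_0\} \;.
 \end{equation}
 For $f=0$, the substitution $(\tau,x_2)\mapsto(\sqrt{q_0}\,\tau,x_2/\sqrt{q_0})$ turns it into the
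 system of Theorem~\ref{thm:causal} with $\mu=0$ and delay $\theta\sqrt{q_0}$. We use the blocks of
 that theorem, transported back to the variable $\tau$. A \emph{scenario} is a choice of the sign and
 of $i_0,\dots,i_n$. It defines $\tilde q$ on the interval $[0,\tau_{\mathrm f}]$ that ends with $B_n$.

 Suppose that $f$ depends on the scenario, that its values before each block do not depend on the
 choices made from that block onwards, and that $\int_0^{\tau_{\mathrm f}}|f|\rd\tau\le\epsilon$ in every
 scenario. The injection then cancels as before, and~\eqref{eq:Delta}, \eqref{eq:second} hold up to
 errors bounded by a fixed multiple of $\epsilon$. Iterating, and recalling that $\Delta_n$ is the
 difference between the states of two scenarios, we find a scenario with
 \begin{equation} \label{eq:robust}
  \Vert x(\tau_{\mathrm f})\Vert\ge\Lambda^n(c_1\rho-c_2\epsilon) \;.
 \end{equation}
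 Here $\Lambda>1$ and $c_1,c_2>0$ depend only on $\theta$ and $q_0$. Fix $n$ so that
 $c_1\Lambda^n>2K$. This fixes $\tau_{\mathrm f}$.

 We now attach an epidemic to each scenario. Define a target equal to $\iota\bar I$ where
 $\tilde q=q_0$, and to $\mu\iota\bar I$ elsewhere. Start from $S=S_0$, $I=\mu\iota\bar I$. Use
 $\beta=\beta_{\max}$ while $I$ is below the target, $\beta=\beta_{\min}$ while it is above, and
 $\beta=\gamma/S$ while they coincide. After $\tau_{\mathrm f}$, use $\beta_{\min}$. In the time-scale
 $\tau$, the model reads
 \begin{displaymath}
  \dot S=-\frac{SI}\mu \;, \qquad
  \frac{\rd}{\rd\tau}\ln I=\frac1\mu\left(S-\frac\gamma\beta\right) \;.
 \end{displaymath}
 As $I\le\mu^2$, we have $S=S_0+\mathcal O(\mu)$ on $[0,\tau_{\mathrm f}]$. For small $\mu$, $S$ therefore
 stays in a fixed compact subset of $(1/R_0,S^\star)$ during that interval. It follows that the epidemic
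 is admissible and that each change of target is completed in time $\mathcal O(\mu\ln(1/\mu))$. Thus
 \begin{displaymath}
  \int_0^{\tau_{\mathrm f}}\left|\frac{SI}{\bar I}-\tilde q\right|\rd\tau
  =\mathcal O\left(\mu\ln\frac1\mu\right) \;.
 \end{displaymath}
 By construction, the epidemic does not anticipate the choices.

 Suppose that $\Vert x\Vert\le K\rho$ on $[0,\tau_{\mathrm f}]$ in every scenario. For small $\rho$ the
 saturations are inactive, and
 \begin{displaymath}
  w=\frac I{\bar I}\left(S-(S-\mu x_2)e^{-x_1}\right)
   =\frac{SI}{\bar I}x_1+\mathcal O\left(\mu K\rho+K^2\rho^2\right) \;.
 \end{displaymath}
 The error dynamics~\eqref{eq:error} then have the form~\eqref{eq:perturbed} with $f=\tilde qx_1-w$ and
 \begin{displaymath}
  \epsilon=\mathcal O\left(K\rho\,\mu\ln\frac1\mu+K^2\rho^2\right) \;,
 \end{displaymath}
 uniformly over the injections. For $\mu_0$ and $\rho_0$ small enough, $c_2\epsilon\le c_1\rho/2$, and
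 \eqref{eq:robust} gives $\Vert x(\tau_{\mathrm f})\Vert>K\rho$ in some scenario, a contradiction.
\end{proof}

Compare this with Theorem~\ref{thm:design}, letting $\bar I\to0$ with $\theta$ fixed. If $\theta<\pi$,
a single filter keeps the worst-case amplification of the initial error bounded over all admissible
epidemics. If $\theta>\theta_\star/\sqrt{S^\star}$, the amplification tends to infinity however the
causal injections are chosen. When $R_c\le1$ we have $S^\star=1$, and the transition lies in the same
interval $[\pi,\theta_\star]$ as for the polytopic model. For $R_c=1.1$, as in the case study, it lies
in $[\pi,3.42]$. These statements concern injections driven by~\eqref{eq:innovation}. They do not
cover the use of the fresher reports that are available when $\beta<\beta_{\max}$.

\section{Conclusions}

The polytopic design of a single observer-based SIR predictor can be extended to delays of about
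$\pi/(\beta_{\max}\sqrt{\bar I})$, and hardly any further. For small $\bar I$, this is more than three
times the delay that any quadratic functional can certify with constant gains. A linear filter
reaches it asymptotically, with global convergence and an error bound proportional to $\bar d$. Any
other causal processing of the innovation gains less than 4\,\% in the same limit. Longer delays call
for a different structure, such as a chain, or for an injection that uses information about the
state of the epidemic.

Two questions remain. We do not know where in $[\pi,\theta_\star]$ the limit for causal injections
lies as $\bar I\to0$. Also, the filter is obtained by an approximation argument, and we have not
estimated how its order and the constant $K$ grow as $\theta$ approaches $\pi$.

\end{document}
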